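\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\seq}[1]{\mathbf{#1}}
\newcommand{\rseq}[1]{\tilde{\mathbf{#1}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rmat}[1]{\tilde{\mathbf{#1}}}
\newcommand{\matset}[1]{\mathcal{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title[A Gap in the Support Sizes of Good Random Matrices]
{A Gap in the Support Sizes of Good Random Matrices over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
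\subjclass[2020]{94B05, 15B52, 15B33, 51E23, 94A17}
\keywords{Random matrix, maximum-rank-distance code, MRD code, support
size, switching, entropy}

\begin{document}

\begin{abstract}
Let $1\le k<m\le n$. Yang and Honold proved that a $k$-good random
$m$-by-$n$ matrix over $\F$ has support size at least $q^{kn}$, with
equality exactly for the uniform distributions over
maximum-rank-distance (MRD) codes. It is shown here that every other
$k$-good random matrix has support size at least
$q^{kn}+\max\{q^{km-k^2-3m/2},q^{km/10}\}$. If $n=m$ or $n\ge 2m$, the
size $q^{kn}+q^{km}$ occurs, so that the exponent of the gap is
asymptotic to $km$ as $k\to\infty$ and $k/m\to0$. For the same $n$,
$k=1$ and even $m$, the second smallest support size is exactly
$q^n+q^{m/2}+1$, and it is attained only by mixtures of two MRD codes.
For $k=1$, odd $m$, and $n=m+1$ or $n>2m$, the gap is determined within
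a factor of two, and asymptotically if $m\ge5$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ denote the field with $q$ elements. Many random coding
arguments use a uniformly distributed matrix over $\F$ only through the
images of a few vectors at a time. Yang and Honold \cite{YH} isolated
the property that such arguments need.

\begin{definition}
Let $1\le k\le\min\{m,n\}$. A random $m\times n$ matrix $\rmat{A}$ over
$\F$ is \emph{$k$-good} if $\mat{M}\rmat{A}$ is uniformly distributed
over $\F^{k\times n}$ whenever $\mat{M}\in\F^{k\times m}$ has rank $k$.
It is \emph{good} if it is $1$-good.
\end{definition}

The \emph{support} $\supp(\rmat{A})$ is the set of matrices that have
positive probability. An \emph{$(m,n,k)$ maximum-rank-distance (MRD)
code} is a set of $q^{k\max\{m,n\}}$ matrices in $\F^{m\times n}$ whose
pairwise differences have rank at least $\min\{m,n\}-k+1$. Linear MRD
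codes exist for all parameters \cite{Delsarte,Gabidulin,Roth}. The main
theorem of Yang and Honold \cite[Th.~3.6]{YH} states that a $k$-good
random matrix has support size at least $q^{k\max\{m,n\}}$, and that the
$k$-good random matrices of this support size are precisely those
uniformly distributed over an $(m,n,k)$ MRD code. Transposition
preserves $k$-goodness \cite[Th.~3.2]{YH}, and for $k=\min\{m,n\}$ there
is only one $k$-good distribution. We therefore assume throughout that
\[
1\le k<m\le n.
\]

This theorem says nothing about a support of size $q^{kn}+1$. How far
above the minimum is a $k$-good random matrix still forced to be uniform
over an MRD code, and what happens at the first size where it is not?
We define the \emph{gap} $\Gamma_k(m,n,\F)$ as the least positive
integer $e$ for which some $k$-good random $m\times n$ matrix has
support size $q^{kn}+e$.

The closest earlier work that we know of concerns pairs of codes. By a
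\emph{mixture} of two distinct $(m,n,k)$ MRD codes $\matset{C}_1$,
$\matset{C}_2$ we mean a convex combination, with positive
coefficients, of the uniform distributions over them. It is $k$-good and
has support size $q^{kn}+|\matset{C}_1\setminus\matset{C}_2|$. For
$k=1$ the ways in which two codes can differ are related to replaceable
nets and switching sets \cite{Bruen,BS,Ostrom}, and the known minimum
size of a subspace partition (see \cite{HLNS}) gives
$|\matset{C}_1\setminus\matset{C}_2|\ge q^{\lceil m/2\rceil}+1$. For
$k=m-1$ the two codes determine a clique bitrade in the bilinear forms
graph, which is subject to the weight-distribution bound; see Krotov,
Mogilnykh and Potapov \cite{KMP} and Sotnikova \cite{Sotnikova}. Shi,
Krotov and \"Ozbudak \cite{SKO} construct MRD codes close to a given one
by switching subcodes. Lower bounds for pairs of codes do not bound the
gap, however, since the support of a good random matrix need not contain
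any MRD code \cite[Sec.~7]{YH}.

In this paper, we prove lower bounds that hold for arbitrary
distributions. For all parameters we show that
\begin{equation}\label{eq:intro}
\Gamma_k(m,n,\F)\ge\max\bigl\{q^{km-k^2-3m/2},\,q^{km/10}\bigr\}.
\end{equation}
In the other direction the gap is always less than $q^{2km}$, and it is
at most $q^{km}$ if $n=m$ or $n\ge2m$. Thus $\log_q\Gamma_k(m,n,\F)$
always has order $km$, and for these values of $n$ it is asymptotic to
$km$ as $k\to\infty$ and $k/m\to0$.

For $k=1$ the results are more precise. If $m$ is even, and $n=m$ or
$n\ge2m$, then
\[
\Gamma_1(m,n,\F)=q^{m/2}+1,
\]
and every good random matrix of the second smallest support size is a
mixture of two MRD codes. If $m$ is odd, and $n=m+1$ or $n>2m$, then the
gap lies between $\frac12q^{(m+1)/2}$ and $q^{(m+1)/2}+1$, and for
$m\ge5$ it is asymptotic to the upper bound as $q^m\to\infty$.

All lower bounds come from the fractional part of the function
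$\mat{A}\mapsto q^{kn}P\{\rmat{A}=\mat{A}\}$, which satisfies
integrality conditions on rows and columns simultaneously. We derive
these conditions in Section~\ref{sec:frac}. Section~\ref{sec:one} treats
the case $k=1$, and Section~\ref{sec:k} passes to general $k$ by means
of an entropy inequality. Section~\ref{sec:constr} contains the upper
bounds, and Section~\ref{sec:concl} lists what remains open.

We follow the notation of \cite{YH}. Vectors $\seq{u},\seq{v}$ are rows,
$\mat{A},\mat{B}$ are matrices, script letters are sets of matrices, and
a tilde marks a random object. Kernels are left kernels, so
$\ker\mat{A}=\{\seq{u}:\seq{u}\mat{A}=\seq{0}\}$. For a real function
$g$ on matrices, $g(\matset{Z})$ is its sum over the set $\matset{Z}$.
The symbol $E_{\seq{v}}$ denotes the average over all
$\seq{v}\in\F^n$, and $1\{\cdot\}$ is an indicator.

\section{The Fractional Part of a $k$-Good Random Matrix}
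\label{sec:frac}

For $\mat{A}\in\F^{m\times n}$ and subspaces $U\subseteq\F^m$,
$V\subseteq\F^n$ of dimensions $i$, $j$, we call
\[
[\mat{A};U,V]=\{\mat{B}:\seq{u}\mat{B}=\seq{u}\mat{A}\text{ and }
\mat{B}\seq{v}^T=\mat{A}\seq{v}^T\text{ for all }\seq{u}\in U,\
\seq{v}\in V\}
\]
an \emph{$(i,j)$-cell}, and we abbreviate $[\mat{A};U,\{\seq{0}\}]$ to
$[\mat{A};U]$. For fixed $U$ and $V$ the cells partition
$\F^{m\times n}$.

\begin{definition}\label{df:remainder}
A \emph{$k$-remainder} is a function $g\colon\F^{m\times n}\to[0,1)$,
not identically zero, such that
\begin{enumerate}[(R1)]
\item $g(\matset{Z})\in\{0,1\}$ for every $(k,0)$-cell $\matset{Z}$;
\item $g(\matset{Z})$ is an integer for every $(i,j)$-cell $\matset{Z}$
with $i+j\le k$.
\end{enumerate}
Its \emph{mass} is the positive integer $\delta=g(\F^{m\times n})$, and
its support is denoted by $\matset{S}$. A random matrix is \emph{drawn
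from $g$} if its distribution is $g/\delta$.
\end{definition}

Since $g<1$, a cell as in (R2) that meets $\matset{S}$ contains at least
two points of $\matset{S}$. For a fixed $k$-dimensional $U$, exactly
$\delta$ of the cells $[\mat{A};U]$ meet $\matset{S}$. Hence
$|\matset{S}|\ge2\delta$.

\begin{theorem}\label{th:frac}
Let $\rmat{A}$ be a $k$-good random $m\times n$ matrix of support size
$q^{kn}+e$ that is not uniformly distributed over an $(m,n,k)$ MRD code.
Then the fractional part $g$ of
$f(\mat{A})=q^{kn}P\{\rmat{A}=\mat{A}\}$ is a $k$-remainder, and
\begin{equation}\label{eq:excess}
e=|\matset{S}|-\delta\ge\tfrac12|\matset{S}|\ge\delta.
\end{equation}
\end{theorem}

The proof rests on the following extension of the transposition theorem.

\begin{lemma}\label{le:cell}
If $\rmat{A}$ is $k$-good and $i+j\le k$, then every $(i,j)$-cell has
probability $q^{-(in+jm-ij)}$.
\end{lemma}

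\begin{proof}
Multiplication by an invertible matrix on either side preserves
$k$-goodness. So we may assume that the cell prescribes the $in+jm-ij$
entries lying in the first $i$ rows or the first $j$ columns. A
nontrivial linear combination of these entries has the form
$\tr(\mat{C}^T\rmat{A})$ with $1\le\rank(\mat{C})\le i+j\le k$. Write
$\mat{C}=\mat{M}^T\mat{N}$, where $\mat{M}\in\F^{k\times m}$ has rank
$k$ and $\mat{N}\in\F^{k\times n}$ is nonzero. Then
$\tr(\mat{C}^T\rmat{A})=\tr(\mat{N}^T\mat{M}\rmat{A})$ is uniform over
$\F$. A random vector is uniform as soon as all nontrivial linear
combinations of its entries are \cite[Lemma~2.2]{YH}, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:frac}]
By Lemma~\ref{le:cell}, the sum of $f$ over an $(i,j)$-cell with
$i+j\le k$ is
\[
q^{(k-i-j)n+j(n-m)+ij}.
\]
This is an integer, and it equals $1$ for $(i,j)=(k,0)$. In particular
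$0\le f\le1$, and $f-g$ is the indicator function of a set. Thus $g$
satisfies (R1) and (R2). If $g$ vanished identically, the support would
have size $q^{kn}$, and $\rmat{A}$ would be uniform over an MRD code.
Finally, $f$ takes the value $1$ exactly $q^{kn}-\delta$ times, so that
$e=|\matset{S}|-\delta$. Now use $|\matset{S}|\ge2\delta$.
\end{proof}

A $k$-remainder splits into $1$-remainders as follows.

\begin{lemma}\label{le:derived}
Let $g$ be a $k$-remainder, $\mat{A}\in\matset{S}$, and $d=m-k+1$. Let
$\mat{N}\in\F^{m\times d}$ have rank $d$, and put $U=\ker\mat{N}$. Then
$\mat{Z}\mapsto\mat{A}+\mat{N}\mat{Z}$ is a bijection from
$\F^{d\times n}$ onto the $(k-1,0)$-cell $[\mat{A};U]$, and
$\mat{Z}\mapsto g(\mat{A}+\mat{N}\mat{Z})$ is a $1$-remainder on
$\F^{d\times n}$.
\end{lemma}

\begin{proof}
The columns of $\mat{N}$ form a basis of the space of column vectors
annihilated by $U$, which gives the bijection. It maps $(1,0)$-cells
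onto $(k,0)$-cells and $(0,1)$-cells onto $(k-1,1)$-cells.
\end{proof}

\begin{remark}
The cells with $j>0$ are essential. The function that equals $q^{k-m}$
on the matrices vanishing outside the first column, and $0$ elsewhere,
satisfies (R1) and the conditions (R2) with $j=0$. Its mass is only
$q^k$ and its support size only $q^m$.
\end{remark}

\section{The Gap for Good Random Matrices}\label{sec:one}

In this section $k=1$. Our aim is the following theorem.

\begin{theorem}\label{th:one}
Let $2\le m\le n$, and let $\rmat{A}$ be a good random $m\times n$
matrix of support size $q^n+e$ that is not uniformly distributed over an
$(m,n,1)$ MRD code.
\begin{enumerate}[(i)]
\item If $m$ is even, then $e\ge q^{m/2}+1$. Equality holds if and only
if the distribution of $\rmat{A}$ is a mixture of two $(m,n,1)$ MRD
codes $\matset{C}_1$, $\matset{C}_2$ with
$|\matset{C}_1\setminus\matset{C}_2|=q^{m/2}+1$.
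\item If $m$ is odd, then
\[
e\ge\frac{q^{(m+1)/2}}{1+\min\{1,\,2q^{(3-m)/4}\}}.
\]
\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas about an arbitrary $1$-remainder
$g$ on $\F^{m\times n}$. For $\mat{A}\in\matset{S}$, $\seq{v}\in\F^n$
and a subspace $K\subseteq\F^m$, put
\[
w_K(\mat{A},\seq{v})=g\bigl(\{\mat{B}:
\seq{u}(\mat{B}-\mat{A})\seq{v}^T=0\text{ for all }\seq{u}\in K\}\bigr).
\]
For $K=\F^m$ we write $w(\mat{A},\seq{v})$. This is the sum of $g$ over
the cell $[\mat{A};\{\seq{0}\},\langle\seq{v}\rangle]$, so it is a
positive integer by (R2).

\begin{lemma}\label{le:mean}
For every $\mat{A}\in\matset{S}$ and every subspace $K$,
\begin{align}
\sum_{\mat{B}}g(\mat{B})\,|K\cap\ker(\mat{B}-\mat{A})|
&=\delta+|K|-1,\label{eq:rows}\\
E_{\seq{v}}\,w_K(\mat{A},\seq{v})&=1+\frac{\delta-1}{|K|}.
\label{eq:columns}
\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:rows} equals
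$\sum_{\seq{u}\in K}g([\mat{A};\langle\seq{u}\rangle])$. The term
$\seq{u}=\seq{0}$ is $\delta$, and every other term is $1$ by (R1). The
proportion of vectors $\seq{v}$ orthogonal to the subspace
$K(\mat{B}-\mat{A})$ is
$1/|K(\mat{B}-\mat{A})|=|K\cap\ker(\mat{B}-\mat{A})|/|K|$. Hence
\eqref{eq:columns} is \eqref{eq:rows} divided by $|K|$.
\end{proof}

Write $\kappa(\mat{A},\mat{B})=\dim\ker(\mat{B}-\mat{A})$, and let
$\kappa$ be the maximum of this number over distinct
$\mat{A},\mat{B}\in\matset{S}$. The next lemma shows that the mass is
large whether $\kappa$ is large or small.

\begin{lemma}\label{le:mass}
We have $1\le\kappa<m$ and
\begin{equation}\label{eq:two}
\delta\ge q^\kappa+1,\qquad
2\delta\ge\frac{q^m-1}{q^\kappa-1}>q^{m-\kappa}.
\end{equation}
Consequently $2\delta^2>q^m$ and $\delta\ge q^{\lfloor m/2\rfloor}+1$.
\end{lemma}

\begin{proof}
Choose distinct $\mat{A},\mat{C}\in\matset{S}$ with
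$\kappa(\mat{A},\mat{C})=\kappa$, and let $K=\ker(\mat{C}-\mat{A})$.
Clearly $\kappa<m$. The set defining $w_K(\mat{A},\seq{v})$ contains
both $[\mat{A};\{\seq{0}\},\langle\seq{v}\rangle]$ and
$[\mat{C};\{\seq{0}\},\langle\seq{v}\rangle]$. These cells are disjoint
if $\mat{C}\seq{v}^T\ne\mat{A}\seq{v}^T$, and $w(\mat{C},\seq{v})\ge1$.
Therefore
\begin{equation}\label{eq:key}
w_K(\mat{A},\seq{v})\ge w(\mat{A},\seq{v})
+1\{\mat{C}\seq{v}^T\ne\mat{A}\seq{v}^T\}.
\end{equation}
Averaging over $\seq{v}$ and using \eqref{eq:columns} twice, we get
\[
(\delta-1)(q^{-\kappa}-q^{-m})\ge1-q^{\kappa-m},
\]
which is the inequality $\delta-1\ge q^\kappa$.

Next put $x_{\mat{A}}(\mat{B})=q^{\kappa(\mat{A},\mat{B})}-1$ for
$\mat{B}\ne\mat{A}$ and $x_{\mat{A}}(\mat{A})=0$, and define
$x_{\mat{C}}$ likewise. Equation~\eqref{eq:rows} for the subspace $\F^m$
gives
\[
\sum_{\mat{B}}g(\mat{B})x_{\mat{A}}(\mat{B})=(1-g(\mat{A}))(q^m-1).
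\]
The right side is positive, so $\kappa\ge1$. Thus $\mat{A}$ and
$\mat{C}$ lie in a common $(1,0)$-cell, and
$g(\mat{A})+g(\mat{C})\le1$. Adding the corresponding equation for
$\mat{C}$ yields
\begin{equation}\label{eq:pair}
\sum_{\mat{B}}g(\mat{B})
\bigl(x_{\mat{A}}(\mat{B})+x_{\mat{C}}(\mat{B})\bigr)\ge q^m-1.
\end{equation}
The left side is at most $2\delta(q^\kappa-1)$, which proves
\eqref{eq:two}.

Multiplying the two bounds gives $2\delta^2>q^m$. The first bound
implies $\delta>q^{\lfloor m/2\rfloor}$ if
$\kappa\ge\lfloor m/2\rfloor$, and the second implies it otherwise.
Since $\delta$ is an integer, the proof is complete.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:one}]
Let $f$ and $g$ be as in Th.~\ref{th:frac}.

(i) Write $m=2t$ and $r=q^t$. By \eqref{eq:excess} and
Lemma~\ref{le:mass} we have $e\ge\delta\ge r+1$. A mixture of the stated
kind clearly has $e=r+1$.

Conversely, suppose that $e=r+1$. Then $\delta=r+1$ and
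$|\matset{S}|=2r+2$, so every $(1,0)$-cell meeting $\matset{S}$ contains
exactly two points of $\matset{S}$. From \eqref{eq:two} we obtain
$(r+1)/2\le q^\kappa\le r$, that is, $\kappa=t$. Call
$\mat{A},\mat{B}\in\matset{S}$ \emph{adjacent} if
$\kappa(\mat{A},\mat{B})=t$. For fixed $\mat{A}\in\matset{S}$, each
nonzero vector lies in $\ker(\mat{B}-\mat{A})$ for exactly one
$\mat{B}\in\matset{S}\setminus\{\mat{A}\}$. Hence $\mat{A}$ has at most
$(r^2-1)/(r-1)=r+1$ neighbors.

Let $\mat{A},\mat{C}$ be any adjacent pair and
$K=\ker(\mat{C}-\mat{A})$. Since $\delta-1=q^\kappa$, the two sides of
\eqref{eq:key} have the same average, so they are equal for every
$\seq{v}$. It follows that if $\mat{B}\in\matset{S}$ and $\seq{v}$ is
orthogonal to $K(\mat{B}-\mat{A})$, then
\[
(\mat{B}-\mat{A})\seq{v}^T=\seq{0}\quad\text{or}\quad
(\mat{B}-\mat{C})\seq{v}^T=\seq{0}.
\]
For fixed $\mat{B}$ these vectors $\seq{v}$ form a subspace of
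codimension at most $t$. A vector space is not the union of two proper
subspaces, so $\rank(\mat{B}-\mat{A})\le t$ or
$\rank(\mat{B}-\mat{C})\le t$. As $\kappa=t$, each of the $2r$ points of
$\matset{S}\setminus\{\mat{A},\mat{C}\}$ is therefore adjacent to
$\mat{A}$ or to $\mat{C}$. This forces $\mat{A}$ and $\mat{C}$ to have
exactly $r+1$ neighbors each, and none in common.

In particular every point has a neighbor, and the adjacency graph is
$(r+1)$-regular and triangle-free. Having $2r+2$ vertices, it is
complete bipartite, with parts $\matset{S}_1$ and $\matset{S}_2$ say.
The kernels belonging to the $r+1$ neighbors of a point cover $\F^m$, so
two points of $\matset{S}$ in a common $(1,0)$-cell are always adjacent.
Consequently each of the sets
\[
\matset{C}_l=\{\mat{A}:f(\mat{A})=1\}\cup\matset{S}_l\qquad(l=1,2)
\]
meets every $(1,0)$-cell exactly once, and so is an $(m,n,1)$ MRD code.
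Moreover $g(\mat{A})+g(\mat{C})=1$ for all $\mat{A}\in\matset{S}_1$ and
$\mat{C}\in\matset{S}_2$. Thus $g$ is constant on both parts, and the
distribution of $\rmat{A}$ is a mixture of $\matset{C}_1$ and
$\matset{C}_2$.

(ii) Write $m=2t+1$. It suffices to prove the bound for $\delta$. If
$\kappa\ne t$, then \eqref{eq:two} gives $\delta>q^{t+1}$. So let
$\kappa=t$. Then \eqref{eq:two} gives $\delta>q^t$ and
$\delta>q^{t+1}/2$, and it remains to show that
\begin{equation}\label{eq:odd}
q^m\le\delta\bigl(q^t+2q^{(t+1)/2}\bigr).
\end{equation}
Take $\mat{A},\mat{C},K$ as in the proof of Lemma~\ref{le:mass}, and put
\[
a(\mat{B})=\dim\bigl(K\cap\ker(\mat{B}-\mat{A})\bigr),\qquad
b(\mat{B})=m-\rank\begin{pmatrix}\mat{B}-\mat{A}\\
\mat{C}-\mat{A}\end{pmatrix}.
\]
By \eqref{eq:rows},
$\sum_{\mat{B}}g(\mat{B})q^{a(\mat{B})}=\delta+q^t-1\le2\delta$. By
\eqref{eq:columns} and $w\ge1$,
\begin{align*}
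\sum_{\mat{B}}g(\mat{B})q^{b(\mat{B})}
&=q^mE_{\seq{v}}\bigl[1\{\mat{C}\seq{v}^T=\mat{A}\seq{v}^T\}\,
w(\mat{A},\seq{v})\bigr]\\
&\le q^t+q^mE_{\seq{v}}[w(\mat{A},\seq{v})-1]
=q^t+\delta-1\le2\delta.
\end{align*}

Let $G_{\mat{B}}=\{(\seq{u},\seq{u}\mat{B}):\seq{u}\in\F^m\}$. The
spaces $G_{\mat{A}}+G_{\mat{C}}$ and
$G_{\mat{A}}+G_{\mat{B}}+G_{\mat{C}}$ have dimensions $2m-t$ and
$2m-b(\mat{B})$. Hence $G_{\mat{B}}\cap(G_{\mat{A}}+G_{\mat{C}})$ has
dimension $t+1+b(\mat{B})$. It contains $G_{\mat{A}}\cap G_{\mat{B}}$
and $G_{\mat{C}}\cap G_{\mat{B}}$, which meet in dimension $a(\mat{B})$.
Therefore
\[
\kappa(\mat{A},\mat{B})+\kappa(\mat{C},\mat{B})
\le t+1+a(\mat{B})+b(\mat{B}).
\]
For $\mat{B}\in\matset{S}\setminus\{\mat{A},\mat{C}\}$ the larger term
on the left is at most $t$, and the smaller is at most half of the right
side. So
\[
x_{\mat{A}}(\mat{B})+x_{\mat{C}}(\mat{B})
\le q^t-1+q^{(t+1)/2}q^{(a(\mat{B})+b(\mat{B}))/2},
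\]
and this is trivially true for $\mat{B}\in\{\mat{A},\mat{C}\}$ as well.
Substituting into \eqref{eq:pair} and applying the Cauchy--Schwarz
inequality, we find $q^m-1\le\delta(q^t-1)+2\delta q^{(t+1)/2}$. This
implies \eqref{eq:odd}.
\end{proof}

\section{The Gap for $k$-Good Random Matrices}\label{sec:k}

We now return to general $k$. Throughout this section $d=m-k+1$ is the
rank distance of an $(m,n,k)$ MRD code.

\begin{theorem}\label{th:k}
Let $1\le k<m\le n$, and let $\rmat{A}$ be a $k$-good random $m\times n$
matrix of support size $q^{kn}+e$ that is not uniformly distributed over
an $(m,n,k)$ MRD code. Then
\begin{enumerate}[(i)]
\item $e\ge(q^{\lfloor d/2\rfloor}+1)^k$;
\item $e\ge(q^d/3)^{k-3/2+(2/3)^{k-1}}$;
\item $e>\frac12q^{k(k+4)/8}$.
\end{enumerate}
In particular $e\ge\max\{q^{km-k^2-3m/2},q^{km/10}\}$.
\end{theorem}

The idea is to draw a matrix from the fractional part and to reveal the
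images of $k$ independent vectors one at a time. By
Section~\ref{sec:one}, the last image has entropy at least about $d/2$.
We shall see that, as one moves back from the last image, this lower
bound approaches roughly $d$ at a geometric rate.

Entropies $H$ are taken to base $q$. Besides the chain rule and the fact
that conditioning does not increase entropy, we use submodularity in the
following form \cite[Lemma~A.2]{Tao}: if $Z$ is a function of $Y$ and
also a function of $Y'$, then
\begin{equation}\label{eq:submod}
H(Z)+H(Y,Y')\le H(Y)+H(Y').
\end{equation}
Put $D=d-\log_q3$, which is positive because $q^d\ge4$.

\begin{lemma}\label{le:sum}
Let $\rmat{Z}_1,\rmat{Z}_2$ be drawn independently from two
$1$-remainders on $\F^{d\times n}$. Then the average of
$H(\seq{u}_1\rmat{Z}_1-\seq{u}_2\rmat{Z}_2)$ over all pairs of nonzero
vectors $\seq{u}_1,\seq{u}_2\in\F^d$ is at least $D$.
\end{lemma}

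\begin{proof}
Let $(\rmat{Z}_1',\rmat{Z}_2')$ be an independent copy of
$(\rmat{Z}_1,\rmat{Z}_2)$, and put $\rmat{Y}_l=\rmat{Z}_l-\rmat{Z}_l'$
and $c_l(\seq{v})=P\{\rmat{Y}_l\seq{v}^T=\seq{0}\}$. Fix $l$, and let
$\delta$ and $w$ refer to the $l$-th remainder. Then $c_l(\seq{v})$ is
the expectation of $w(\rmat{Z}_l,\seq{v})/\delta$. Hence
$\delta^{-1}\le c_l\le1$, and \eqref{eq:columns} gives
$E_{\seq{v}}c_l=\delta^{-1}+(1-\delta^{-1})q^{-d}$. Averaging the
inequality $(c_l-\delta^{-1})(1-c_l)\ge0$ and using $2\delta^2>q^d$ from
Lemma~\ref{le:mass}, we obtain
\[
E_{\seq{v}}c_l^2\le\delta^{-2}+(1-\delta^{-2})q^{-d}<3q^{-d}.
\]

The collision probability of $\seq{u}_1\rmat{Z}_1-\seq{u}_2\rmat{Z}_2$
is $p(\seq{u}_1,\seq{u}_2)=P\{\seq{u}_1\rmat{Y}_1=\seq{u}_2\rmat{Y}_2\}$.
A matrix of rank $\rho$ annihilates the proportion $q^{-\rho}$ of the
vectors on either side. Applying this to the $2d\times n$ matrix with
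blocks $\rmat{Y}_1$ and $-\rmat{Y}_2$, we see that the average of $p$
over $\F^d\times\F^d$ equals $E_{\seq{v}}[c_1c_2]$. By the
Cauchy--Schwarz inequality this is less than $3q^{-d}$. Since the
entropy is at least $-\log_qp$, Jensen's inequality shows that its
average over $\F^d\times\F^d$ is at least $D$.

Adding an independent random vector does not decrease entropy. So for
fixed $\seq{u}_2$ the entropy is smallest at $\seq{u}_1=\seq{0}$, and
vice versa. Discarding first $\seq{u}_1=\seq{0}$ and then
$\seq{u}_2=\seq{0}$ therefore cannot lower the average.
\end{proof}

Now let $\rmat{X}$ be drawn from a $k$-remainder $g$ on $\F^{m\times n}$
of mass $\delta$. For a subspace $U\subseteq\F^m$, let $\rmat{X}^U$
denote the restriction of $\seq{u}\mapsto\seq{u}\rmat{X}$ to $U$. For
$1\le i\le k$ we define $\Delta_i$ as the average of
$H(\seq{u}\rmat{X}\mid\rmat{X}^U)$ over all pairs $(U,\seq{u})$ with
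$\dim U=i-1$ and $\seq{u}\notin U$. The group $\mathrm{GL}_m(\F)$ is
transitive on these pairs, so any invariant random choice of such a pair
is uniform.

\begin{lemma}\label{le:increments}
We have $\Delta_1+\dots+\Delta_k=\log_q\delta$ and
\[
\Delta_1\ge\dots\ge\Delta_k\ge
\max\bigl\{\log_q(q^{\lfloor d/2\rfloor}+1),\,D/2\bigr\}.
\]
\end{lemma}

\begin{proof}
If $\dim U=k$, then $\rmat{X}^U$ is uniform over $\delta$ values by
(R1). The chain rule, averaged over all linearly independent $k$-tuples,
gives the first assertion. For $U_0\subset U$ of dimensions $i-1$, $i$
and $\seq{u}\notin U$ we have
$H(\seq{u}\rmat{X}\mid\rmat{X}^{U_0})\ge
H(\seq{u}\rmat{X}\mid\rmat{X}^U)$, and averaging gives
$\Delta_i\ge\Delta_{i+1}$.

Finally let $\dim U=k-1$ and $\seq{u}\notin U$. Given a value of
$\rmat{X}^U$, Lemma~\ref{le:derived} allows us to write
$\rmat{X}=\mat{A}+\mat{N}\rmat{Z}$, where $\rmat{Z}$ is drawn from a
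$1$-remainder on $\F^{d\times n}$ of some mass $\delta'$. As
$\seq{u}\mat{N}\ne\seq{0}$, the vector $\seq{u}\rmat{X}$ is then uniform
over $\delta'$ values. Lemma~\ref{le:mass} gives
$\delta'\ge q^{\lfloor d/2\rfloor}+1$ and
$\delta'>(q^d/2)^{1/2}>q^{D/2}$.
\end{proof}

The next lemma is the main step. Its first half adapts the
submodularity argument in Tao's weak entropic Balog--Szemer\'edi--Gowers
lemma \cite[Lemma~3.3]{Tao}.

\begin{lemma}\label{le:recursion}
For $1\le i<k$ we have $3\Delta_i-2\Delta_{i+1}\ge D$.
\end{lemma}

\begin{proof}
Choose $(U_0,\seq{u})$ uniformly subject to $\dim U_0=i-1$ and
$\seq{u}\notin U_0$, and put $U=U_0+\langle\seq{u}\rangle$. Then choose
$(U_1,\seq{u}_1)$ and $(U_2,\seq{u}_2)$ independently and uniformly
subject to
\[
U\subseteq U_l,\qquad\dim U_l=k-1,\qquad\seq{u}_l\notin U_l.
\]
The entropies below are computed for fixed choices and afterwards
averaged over the choices.

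Let $\rmat{X}_1,\rmat{X}_2$ be copies of $\rmat{X}$ that agree with
$\rmat{X}$ on $U$ and are conditionally independent given $\rmat{X}^U$.
Put $\rseq{x}=\seq{u}\rmat{X}$ and $\rseq{y}_l=\seq{u}_l\rmat{X}_l$, and
write $H_0$ for entropy conditional on $\rmat{X}^{U_0}$. Each of the
pairs $(\rseq{y}_1,\rseq{y}_2)$ and
$(\rseq{x}+\rseq{y}_1,\rseq{x}+\rseq{y}_2)$ determines
$\rseq{y}_1-\rseq{y}_2$, and together they are equivalent to
$(\rseq{x},\rseq{y}_1,\rseq{y}_2)$. By \eqref{eq:submod} and
subadditivity,
\[
H_0(\rseq{y}_1-\rseq{y}_2)+H_0(\rseq{x},\rseq{y}_1,\rseq{y}_2)
\le\sum_{l=1}^2\Bigl(H_0(\seq{u}_l\rmat{X})
+H_0\bigl((\seq{u}+\seq{u}_l)\rmat{X}\bigr)\Bigr).
\]
Neither $\seq{u}_l$ nor $\seq{u}+\seq{u}_l$ lies in $U_0$, so the right
side has average $4\Delta_i$. By conditional independence,
\[
H_0(\rseq{x},\rseq{y}_1,\rseq{y}_2)=H_0(\seq{u}\rmat{X})
+\sum_{l=1}^2H(\seq{u}_l\rmat{X}\mid\rmat{X}^U),
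\]
which has average $\Delta_i+2\Delta_{i+1}$. Hence the average of
$H_0(\rseq{y}_1-\rseq{y}_2)$ is at most $3\Delta_i-2\Delta_{i+1}$.

On the other hand, $\rmat{X}_1^{U_1}$ determines $\rmat{X}^U$, and so
\[
H_0(\rseq{y}_1-\rseq{y}_2)\ge
H\bigl(\rseq{y}_1-\rseq{y}_2\mid\rmat{X}_1^{U_1},\rmat{X}_2^{U_2}\bigr).
\]
Fix all choices except $\seq{u}_1,\seq{u}_2$, and fix the values of
$\rmat{X}_1^{U_1}$ and $\rmat{X}_2^{U_2}$. Under this conditioning
$\rmat{X}_1$ and $\rmat{X}_2$ are independent, and the distribution of
$\rmat{X}_l$ is proportional to $g$ on a cell $[\mat{A}_l;U_l]$. By
Lemma~\ref{le:derived} we can write
$\rmat{X}_l=\mat{A}_l+\mat{N}_l\rmat{Z}_l$, with $\ker\mat{N}_l=U_l$ and
with $\rmat{Z}_1,\rmat{Z}_2$ as in Lemma~\ref{le:sum}. Up to an additive
constant, $\rseq{y}_1-\rseq{y}_2$ equals
$(\seq{u}_1\mat{N}_1)\rmat{Z}_1-(\seq{u}_2\mat{N}_2)\rmat{Z}_2$. The
vectors $\seq{u}_l\mat{N}_l$ are independent and uniform over
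$\F^d\setminus\{\seq{0}\}$. So by Lemma~\ref{le:sum} the average of the
right side is at least $D$.
\end{proof}

These estimates are weak when $k$ is close to $m$. For that range we use
a maximal-rank argument, of the kind familiar from Flanders' work on
spaces of matrices of bounded rank \cite{Flanders}.

\begin{lemma}\label{le:rank}
The support of a $k$-remainder satisfies $|\matset{S}|>q^{k(k+4)/8}$.
\end{lemma}

\begin{proof}
Translations permute the cells, so we may assume
$\mat{0}\in\matset{S}$. Put $j=\lceil k/4\rceil$ and $s=k+2-2j$. We
claim that for every subspace $U$ with $\dim U\le s$, the set
$\matset{S}\cap[\mat{0};U]$ contains a matrix of rank at least $j$.

Let $\mat{B}$ be a matrix of maximal rank $\rho$ in this set, and
suppose that $\rho\le j-1$. Select $\rho$ rows and $\rho$ columns of
$\mat{B}$ that meet in an invertible submatrix. The matrices in
$[\mat{0};U]$ that agree with $\mat{B}$ in these rows and columns form
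an $(i,\rho)$-cell with $i+\rho\le s+2\rho\le k$. This cell contains a
second point $\mat{B}'\in\matset{S}$. The Schur complement of the
selected submatrix is zero in $\mat{B}$, hence nonzero in $\mat{B}'$.
Thus $\rank(\mat{B}')>\rho$, a contradiction.

By the claim, every $s$-tuple of vectors in $\F^m$ lies in the kernel of
some matrix of $\matset{S}$ of rank at least $j$. One such kernel
accounts for at most the proportion $q^{-js}$ of all $s$-tuples.
Counting also the zero matrix, we get $|\matset{S}|>q^{js}$. Finally,
$8js=(k+2)^2-(k+2-4j)^2\ge k(k+4)$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:k}]
Let $g$ be the $k$-remainder of Th.~\ref{th:frac}. In view of
\eqref{eq:excess}, Part~(i) follows from Lemma~\ref{le:increments} and
Part~(iii) from Lemma~\ref{le:rank}. Lemma~\ref{le:recursion} says that
$D-\Delta_i\le\frac23(D-\Delta_{i+1})$, and Lemma~\ref{le:increments}
gives $D-\Delta_k\le D/2$. Therefore
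\[
\log_q\delta\ge kD-\frac D2\sum_{j=0}^{k-1}\Bigl(\frac23\Bigr)^j
=\Bigl(k-\frac32+\Bigl(\frac23\Bigr)^{k-1}\Bigr)D,
\]
which proves (ii).

For the last assertion put $L=\log_qe$. If $k=1$, then (i) gives
$L>\lfloor m/2\rfloor$, which is enough. Let $k\ge2$. Since $D>m-k-1$,
Part~(ii) gives
\[
L\ge(k-\tfrac32)(m-k-1)\ge km-k^2-\tfrac32m.
\]
Moreover $2L>k(m-k)$ by (i), and $8L>k(k+4)-8\ge k^2$ by (iii). Adding
these yields $10L>km$.
\end{proof}

\begin{remark}
Parts (i) and (ii) were proved for $\delta$ in place of $e$. So they
also bound from below the total probability $\delta q^{-kn}$ of the
matrices whose probability is less than the maximum $q^{-kn}$, however
large the support may be.
\end{remark}

\section{Constructions and Sharpness of the Bounds}\label{sec:constr}

The upper bounds use known constructions. The first lemma is a version
for random matrices of the switched product of MRD codes
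\cite[Th.~4.3]{SKO}.

\begin{lemma}\label{le:product}
Let $n=n_1+n_2$ with $n_1,n_2\ge m$. Suppose that $N$ is the support
size of a $k$-good random $m\times n_2$ matrix and that $s_1,\dots,s_N$
are support sizes of $k$-good random $m\times n_1$ matrices. Then
$s_1+\dots+s_N$ is the support size of a $k$-good random $m\times n$
matrix. In particular, if the size $q^{kn_1}+e$ occurs for $n_1$
columns, then $q^{kn}+e$ occurs for $n$ columns.
\end{lemma}

\begin{proof}
Let $\rmat{B}$ be the $m\times n_2$ matrix. When it takes its $i$-th
value, draw $\rmat{C}$ from a $k$-good distribution on
$\F^{m\times n_1}$ of support size $s_i$. For
$\mat{M}\in\F^{k\times m}$ of rank $k$, the matrix $\mat{M}\rmat{B}$ is
uniform, and $\mat{M}\rmat{C}$ is uniform given $\rmat{B}$. Hence the
block matrix $(\rmat{C}\;\rmat{B})$ is $k$-good. For the last assertion
take $N=q^{kn_2}$, $s_1=q^{kn_1}+e$, and $s_i=q^{kn_1}$ for $i>1$.
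\end{proof}

\begin{theorem}\label{th:upper}
Let $1\le k<m\le n$ and $t=\lceil m/2\rceil$.
\begin{enumerate}[(i)]
\item If $n=m$ or $n\ge2m$, there is a $k$-good random $m\times n$
matrix of support size $q^{kn}+q^{km}$. In all cases
$\Gamma_k(m,n,\F)<q^{2km}$.
\item If $n=2t$ or $n\ge2t+m$, there is a good random $m\times n$ matrix
of support size $q^n+q^t+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A mixture of two cosets of a linear $(m,n,k)$ MRD code has support
size $2q^{kn}$. This settles both assertions for $n<2m$. For $n\ge2m$
apply Lemma~\ref{le:product} with $n_1=m$.

(ii) By Lemma~\ref{le:product} we may assume $n=2t$. We use Ostrom's
derivation of the Desarguesian plane \cite{Ostrom}. Put $r=q^t$,
identify $\F^n$ with $\mathbb{F}_{r^2}$, and identify $\F^m$ with an
$m$-dimensional $\F$-subspace $W$ of it. Let $\matset{C}_1$ consist of
the maps $W\to\mathbb{F}_{r^2}$, $x\mapsto ax$, with
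$a\in\mathbb{F}_{r^2}$. Form $\matset{C}_2$ by replacing $x\mapsto ax$
with $x\mapsto ax^r$ for each of the $r+1$ elements $a$ satisfying
$a^{r+1}=1$.

If $bx=ax^r$ with $x\ne0$ and $a^{r+1}=1$, then
$b^{r+1}=x^{r^2-1}=1$. It follows that in $\matset{C}_2$, as in
$\matset{C}_1$, no two maps agree at a nonzero vector. So both are
$(m,n,1)$ MRD codes. The polynomial $ax^r-bx$ has at most $r<q^m$ roots,
so none of the new maps lies in $\matset{C}_1$. A mixture of the two
codes has the required support size.
\end{proof}

Combining Theorems~\ref{th:one}, \ref{th:k} and \ref{th:upper}, we
obtain the results announced in the introduction.

\begin{corollary}
Let $1\le k<m\le n$.
\begin{enumerate}[(i)]
\item We always have $km/10\le\log_q\Gamma_k(m,n,\F)<2km$.
\item If $n=m$ or $n\ge2m$, then
$km-k^2-\frac32m\le\log_q\Gamma_k(m,n,\F)\le km$.
\item If $m$ is even, and $n=m$ or $n\ge2m$, then
$\Gamma_1(m,n,\F)=q^{m/2}+1$.
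\item If $m$ is odd, and $n=m+1$ or $n>2m$, then
\[
\frac{q^{(m+1)/2}}{1+\min\{1,\,2q^{(3-m)/4}\}}
\le\Gamma_1(m,n,\F)\le q^{(m+1)/2}+1.
\]
\end{enumerate}
\end{corollary}

\begin{example}
For good random binary $8\times8$ matrices the minimum support size is
$256$. None of the sizes $257,\dots,272$ occurs. The size $273$ does
occur, but only for mixtures of two MRD codes with $239$ common
codewords.
\end{example}

We close this section by showing that, for large $n$, all missing
support sizes lie within a distance of the minimum that does not depend
on $n$.

\begin{proposition}
If $1\le k<m$ and $k(n-m)>m^2$, then every integer between
$q^{kn}+q^{2m^2}$ and $q^{mn}$ is the support size of a $k$-good random
$m\times n$ matrix.
\end{proposition}

\begin{proof}
Put $a=q^{km}$, $b=q^{m^2}$, $c=b-a$ and $N_0=q^{k(n-m)}$. Then $n>2m$,
$b\ge4a$ and $N_0\ge2b$. The sizes $a$ and $b$ occur for $m\times m$
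matrices. So does $b-1$: by \cite[Th.~4.2]{YH}, the distribution that
gives a matrix of rank $\rho$ a probability proportional to
$1-(-1)^\rho\prod_{i=0}^{\rho-1}(q^{m-i}-1)^{-1}$ is $k$-good, and it
vanishes only at $\mat{0}$.

Every positive multiple $N\le q^{m(n-m)}$ of $N_0$ occurs for
$m\times(n-m)$ matrices, as one sees from a union of cosets of a linear
MRD code. Apply Lemma~\ref{le:product}, taking $z$ of the numbers $s_i$
in $\{b-1,b\}$ and the others equal to $a$. This produces all integers
in $[Na+z(c-1),Na+zc]$. As $z$ runs from $c$ to $N$, these intervals
cover $[Na+c^2,Nb]$. Since $(N+N_0)a+c^2\le2Na+b^2\le Nb$, the latter
intervals overlap for consecutive values of $N$. Their union is
$[q^{kn}+c^2,q^{mn}]$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $k<m\le n$, we showed that the characterization of MRD codes by Yang
and Honold remains valid on an interval of support sizes of length
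$q^{\Theta(km)}$ above the minimum, and no further. For $k=1$, even $m$,
and $n=m$ or $n\ge2m$, we found the exact end of this interval and the
distributions that appear there.

For $k\ge2$ we have not determined the gap exactly. If $k$ is fixed,
$m\to\infty$ and $n\ge2m$, our bounds place
$m^{-1}\log_q\Gamma_k(m,n,\F)$ asymptotically between
$k-\frac32+(\frac23)^{k-1}$ and $k$. The lower value is the right one
for $k=1$.

\begin{problem}
Find the asymptotic behavior of $\log_q\Gamma_k(m,n,\F)$ for fixed
$k\ge2$, and for $k$ proportional to $m$.
\end{problem}

For $k=1$ the exact gap remains open for odd $m$, and our constructions
do not match the lower bound for most $n$ between $m$ and $2m$. An
answer to the next question would show whether the remaining cases are
problems about codes alone.

\begin{problem}
Is the second smallest support size of a $k$-good random matrix always
attained by a mixture of two MRD codes?
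\end{problem}

\begin{thebibliography}{99}

\bibitem{Bruen}
A.~A. Bruen, \emph{Partial spreads and replaceable nets},
Canad. J. Math., \textbf{23} (1971), 381--391.

\bibitem{BS}
A.~Bruen and R.~Silverman, \emph{Switching sets in $\mathrm{PG}(3,q)$},
Proc. Amer. Math. Soc., \textbf{43} (1974), 176--180.

\bibitem{Delsarte}
P.~Delsarte, \emph{Bilinear forms over a finite field, with applications
to coding theory}, J. Combin. Theory Ser.~A, \textbf{25} (1978),
226--241.

\bibitem{Flanders}
H.~Flanders, \emph{On spaces of linear transformations with bounded
rank}, J. London Math. Soc., \textbf{37} (1962), 10--16.

\bibitem{Gabidulin}
E.~M. Gabidulin, \emph{Theory of codes with maximum rank distance},
Probl. Inf. Transm., \textbf{21} (1985), 1--12.

\bibitem{HLNS}
O.~Heden, J.~Lehmann, E.~N\u{a}stase, and P.~Sissokho,
\emph{Extremal sizes of subspace partitions}, arXiv:1104.2706.

\bibitem{KMP}
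D.~S. Krotov, I.~Yu. Mogilnykh, and V.~N. Potapov,
\emph{To the theory of $q$-ary Steiner and other-type trades},
Discrete Math., \textbf{339} (2016), 1150--1157.

\bibitem{Ostrom}
T.~G. Ostrom, \emph{Semi-translation planes},
Trans. Amer. Math. Soc., \textbf{111} (1964), 1--18.

\bibitem{Roth}
R.~M. Roth, \emph{Maximum-rank array codes and their application to
crisscross error correction}, IEEE Trans. Inf. Theory, \textbf{37}
(1991), 328--336.

\bibitem{SKO}
M.~Shi, D.~S. Krotov, and F.~\"Ozbudak,
\emph{Constructing MRD codes by switching}, arXiv:2211.00298.

\bibitem{Sotnikova}
E.~V. Sotnikova, \emph{Minimum supports of eigenfunctions in bilinear
forms graphs}, Sib. \`Elektron. Mat. Izv., \textbf{16} (2019), 501--515.

\bibitem{Tao}
T.~Tao, \emph{Sumset and inverse sumset theory for Shannon entropy},
Combin. Probab. Comput., \textbf{19} (2010), 603--639; arXiv:0906.4387.

\bibitem{YH}
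S.~Yang and T.~Honold, \emph{Good random matrices over finite fields},
Adv. Math. Commun., \textbf{6} (2012), 203--227; arXiv:1008.3408.

\end{thebibliography}

\end{document}
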